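# A Quasi-Polynomial Approximation Scheme for State Protection in Planar Power Networks with Randomly Added Flow Meters

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bi and Zhang asked for the fewest flow and injection meters whose security protects a given set of buses against undetectable false-data injection. They showed that the problem is NP-hard and proposed a heuristic that is nearly optimal in experiments. We study when near-optimality can be guaranteed, in the DC model with generic reactances and unit meter costs. Start from any planar network and any meter placement that can protect the given buses, and add a flow meter to each line independently with probability $p$. For all $p$ outside a set of measure $\varepsilon$, a randomized quasi-polynomial algorithm finds a protection within a factor $1+\varepsilon$ of the optimum, with probability at least $1-\varepsilon-2/n$, where $n$ is the number of buses. The main step is a locality theorem: random flow meters turn protection into an ordinary weighted Steiner tree problem, up to polylogarithmic factors. The randomness cannot be dispensed with. Unless NP has quasi-polynomial algorithms, no quasi-polynomial algorithm achieves a factor $2^{\log^{1-\beta}n}$ for any fixed $\beta>0$, even for one bus in a planar network of maximum degree four.

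## I. Introduction

### A. Motivations and summary of contributions

An attacker who alters meter readings consistently with the network equations can bias a state estimate without being detected [2]. Securing a basis of the measurements prevents all such attacks [3], but it takes one meter per state variable. Bi and Zhang [1] therefore considered protecting only a critical set of buses. They expressed this as the *minimum measured Steiner tree* (MMST) problem, and gave exponential exact algorithms and a pruning heuristic.

The difficulty lies in the injection meters. With flow meters alone, MMST is the Steiner tree problem. An injection meter helps only when all the buses it measures are determined, and these may depend on other injection meters far away. A line then has no cost of its own, and Steiner tree algorithms do not apply.

We show that in planar networks this long-range dependence causes severe hardness, and that a few random flow meters remove its effect. All results assume generic reactances and unit meter costs.

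- **Reduction to a Steiner tree (Theorem 1).** In a planar network, add a flow meter to each line with probability $\delta$. Price each line by the number of meters needed to protect its two ends. With high probability, a Steiner tree under these prices costs $O(\delta^{-2}\log^4 n)$ times the original optimum.
- **An approximation scheme (Theorems 2 and 3).** In the same setting, a randomized algorithm finds a protection of size at most $1+\varepsilon$ times the original optimum, in expected time $\exp(\mathrm{poly}(\log n,1/\varepsilon,1/\delta))$. At all but an $\varepsilon$-fraction of the densities of random flow meters, it is likely to be within $1+\varepsilon$ of the optimum of *the instance it is given*. The injection meters, the bus degrees and the number of protected buses are unrestricted.
- **Worst-case hardness (Theorem 4).** Without random meters, protecting one bus in a planar network of maximum degree four is NP-hard to approximate within any constant. It is quasi-NP-hard within $2^{\log^{1-\beta}n}$.

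The algorithm extends to networks that become planar after polylogarithmically many given lines are deleted. Its running time has large exponents, so it settles a question of complexity and is not proposed as a practical solver.

### B. Related works

The tree criterion for observability is due to Krumpholz *et al.* [4]. Sou studied protection of the whole state, including by branch decompositions, and observed that many benchmark grids are planar or nearly so [5], [6]. Planar Steiner tree has a polynomial-time approximation scheme [7]. For the related power dominating set problem, Aazami and Stilp gave an $O(\sqrt n)$-approximation on planar graphs [8]. Yang *et al.* studied observability under random placement of phasor measurement units [9]. We know of no published approximation guarantee for MMST with general injection meters, and of no published inapproximability result for its planar case.

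Several tools are borrowed. The input model follows smoothed analysis [10]. Lemma 2 is a sampling argument related to Karger's for matroids [11] and to pinning in sparse linear systems [12]. Branch variables with loop equations appear in [13], and layering is Baker's technique [14]. Lemma 5 adapts the construction of Cohen-Addad, Le, Pilipczuk and Pilipczuk [15]. Their embedding, recently improved by Le [16], preserves distances. We must also keep individual lines, so we prove the form that we need. The gap amplification is self-composition as in [17]. The new parts are the locality theorem, its use in an algorithm that learns the line prices one scale at a time, and the planar reduction.

Section II gives the model. Section III proves the locality theorem, Section IV gives the algorithm, and Section V proves hardness. Section VI discusses applications, and Section VII concludes.

## II. Preliminary

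### A. DC measurement model and protection

The network is a connected simple graph $G=(V,E)$ with $n$ buses. Each line $e$ has a susceptance $b_e>0$. For phase angles $\theta\in\mathbb R^V$, a flow meter on $uv$ reads $b_{uv}(\theta_u-\theta_v)$, and an injection meter at $v$ reads $\sum_{uv\in E}b_{uv}(\theta_v-\theta_u)$. A meter *measures* the lines in its reading and their ends. A placement has at most one meter per line and one per bus. We write $H_P$ for the measurement matrix of a set of meters $P$.

**Definition 1 (protection):** $P$ *protects* $T\subseteq V$ if every $c$ with $H_Pc=0$ is constant on $T$. For a placement $M$, $\mathrm{opt}(M)$ is the least size of a set $P\subseteq M$ that protects $T$.

We take $T=D\cup\{R\}$, where $R$ is the reference bus and $D$ is the nonempty set of other buses to be defended. Definition 1 then says that no undetectable attack avoiding $P$ changes a state variable in $D$. This is the problem of [1].

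The susceptances are *generic*, meaning algebraically independent over $\mathbb Q$. Only finitely many polynomials matter, so the results hold for almost all susceptances. Logarithms are to base two. We assume that $n$ exceeds an absolute constant, since smaller instances can be solved by enumeration.

### B. Observable sets and measured trees

We sometimes add *pseudo lines*, possibly parallel to real ones. A pseudo line carries a flow meter and is measured by no injection meter.

**Definition 2 (observability):** A meter is *inside* $X\subseteq V$ if it measures only buses of $X$. The set $X$ is *observable* from $P$ if the meters of $P$ inside $X$ protect $X$.

The next lemma is the generic form of the criteria in [1], [4]. It is a standard property of hypergraphic matroids [18], and we include its proof.

**Lemma 1:** In a network with generic susceptances and possibly with pseudo lines:

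(a) $X$ is observable from $P$ if and only if some tree with vertex set $X$ has its edges mapped one-to-one to meters of $P$ inside $X$ that measure them.

(b) Every maximal set protected by $P$ is observable from $P$.

*Proof:* Let $\mu(P)$ be the largest size of a forest whose edges are mapped one-to-one to meters of $P$ that measure them. For a partition $\mathcal Q$ of $V$, put
$$f_P(\mathcal Q)=|V|-|\mathcal Q|+\#\{\text{meters of }P\text{ inside no part}\}.$$
We claim that $\mu(P)=\operatorname{rank}H_P=\min_{\mathcal Q}f_P(\mathcal Q)$.

The meters inside a part $Y$ have rank at most $|Y|-1$, so $\operatorname{rank}H_P\le f_P(\mathcal Q)$. Rado's theorem [19] gives
$$\mu(P)=\min_{P'\subseteq P}\big(\operatorname{rk}E(P')+|P\setminus P'|\big),$$
where $E(P')$ is the set of lines measured by $P'$ and $\operatorname{rk}$ is the graphic rank. Taking the components of $(V,E(P'))$ as parts shows that $\mu(P)\ge\min f_P$.

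Now take a mapped forest. Set $b_e=1$ on its lines and $b_e=0$ on all other real lines. The rows of its meters become a square matrix times the incidence matrix of the forest. The support of this square matrix is an acyclic bipartite graph with a perfect matching. That matching is unique, so the matrix is nonsingular. Specialization cannot increase rank, so $\mu(P)\le\operatorname{rank}H_P$. This proves the claim, and applying it to the meters inside $X$ proves (a).

For (b), suppose that $P$ protects $\{u,v\}$. Adding a pseudo line $uv$ with meter $r$ does not change the rank. If $\mathcal Q$ minimizes $f_{P+r}$, then
$$\operatorname{rank}H_P\le f_P(\mathcal Q)\le f_{P+r}(\mathcal Q)=\operatorname{rank}H_P.$$
Hence $u$ and $v$ lie in one part, and every part is observable from $P$. Observable sets that share a bus have an observable union, which gives (b). ∎

Thus $\mathrm{opt}(M)$ is the minimum of $|X|-1$ over sets $X\supseteq T$ observable from $M$. This is the MMST problem.

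### C. Random flow meters

**Definition 3 (perturbation):** A *$\delta$-perturbation* $M^+$ of $M$ is obtained by adding a flow meter to each line that has none, independently and with probability at least $\delta$.

The network, $M$ and $T$ are arbitrary, but they are fixed before the perturbation is drawn. We always assume that $M$ protects $T$.

## III. Graphical Characterization of Protection Under Random Flow Meters

Let $G$ be planar. Fix an optimal observable set $X\supseteq T$ for $M$, and put $k=|X|$. Fix a set $P^*\subseteq M$ of $k-1$ meters inside $X$ that protects $X$. The graph $G[X]$ is connected, and its set of lines $E_X$ has at most $3k$ elements.

Orient these lines, and introduce a variable $x_e$ for the angle difference across each $e\in E_X$. The *base equations* are:

1. for each face of a plane drawing of $G[X]$, the signed sum of $x$ around the face is zero;
2. for each meter of $P^*$, its reading, expressed in terms of $x$, is zero.

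The face equations force $x$ to come from angles on $X$. Hence the only solution of the base equations is $x=0$.

Let $S$ be the set of lines of $E_X$ that have a flow meter in $M^+$. The system $\mathcal L$ consists of the base equations and the equations $x_e=0$ for $e\in S$, with each meter counted once. It involves at most $4k$ meters. Each line occurs in at most five equations, of which at most three belong to meters. Let $\operatorname{viol}(x)$ be the number of equations of $\mathcal L$ that $x$ violates.

### A. Few violated equations affect few lines

**Lemma 2:** Let $A=\lceil32\delta^{-1}\ln(3n+1)\rceil$. With probability at least $1-1/n$,
$$|\operatorname{supp}x|\le A\operatorname{viol}(x)\qquad\text{for all }x\in\mathbb R^{E_X}.\tag{1}$$

*Proof:* Let $Z$ be a set of base equations and $J$ a set of lines. Consider the vectors that vanish on $J$ and satisfy all base equations outside $Z$. Let $U(Z,J)$ be the union of their supports. For fixed $Z$ and $J$, this set does not depend on $S$.

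Fix $\nu\ge1$. There are at most $(3n+1)^{2\nu}$ pairs with $|Z|,|J|\le\nu$. If $|U(Z,J)|>A\nu$, the Chernoff bound gives
$$\Pr\big[|U(Z,J)\cap S|\le\nu\big]\le e^{-\delta A\nu/8}\le(3n+1)^{-4\nu}.$$
Sum over all pairs and all $\nu$. With probability at least $1-1/n$, every such pair with $|U(Z,J)\cap S|\le\nu$ has $|U(Z,J)|\le A\nu$.

Now let $x\ne0$, put $\nu=\operatorname{viol}(x)\ge1$, and let $Z$ be the set of base equations that $x$ violates. The remaining base equations have a solution space of dimension at most $\nu$. Let $S'=S\setminus\operatorname{supp}x$. On that space, vanishing on $S'$ is equivalent to vanishing on some $J\subseteq S'$ with $|J|\le\nu$.

Therefore $U(Z,J)$ contains $\operatorname{supp}x$ and is disjoint from $S'$. It meets $S$ in at most $|S\setminus S'|\le\nu$ lines, so it has at most $A\nu$ lines. ∎

The rest of this section is deterministic and assumes (1).

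### B. Most lines have small protecting sets

Let $\Gamma$ be the bipartite graph that joins each line of $E_X$ to the faces it borders and to the meters of $\mathcal L$ that measure it. This graph is connected. It is also planar: draw each line at its midpoint, each face at an interior point, each injection meter at its bus, and each flow meter as a pendant node.

The *height* of a node is its distance in $\Gamma$ from a fixed equation. Lines have odd heights.

Given a set $Z$ of equations, call a line $e$ *$t$-free* if some vector $x$ with $x_e\ne0$ satisfies every equation outside $Z$ whose height is within $t$ of the height of $e$. We call $x$ a *witness* for $e$.

**Lemma 3:** There is $t_0=O(A\log n)$ such that, for every $Z$, at most $2A|Z|$ lines are $t_0$-free.

*Proof:* Let $\Phi_t$ be the set of $t$-free lines. These sets decrease as $t$ grows. Put $s=12A$ and fix $t$.

Choose an odd residue modulo $2s$, and *mark* the lines whose heights have that residue. Some choice marks at most $|\Phi_t|/s$ lines of $\Phi_t$. The unmarked lines fall into bands between consecutive marked heights.

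Take an unmarked line $e\in\Phi_{t+2s}$ with witness $x$. Let $x^e$ agree with $x$ on the band of $e$ and vanish elsewhere. If an equation outside $Z$ involves a line of this band, then $x$ satisfies it. So $x^e$ can violate it only if it also involves a marked line $e'$ bordering the band with $x_{e'}\ne0$. The heights of $e$ and $e'$ differ by at most $2s$, so $x$ also witnesses $e'\in\Phi_t$.

A generic linear combination of the vectors $x^e$ is nonzero on every unmarked line of $\Phi_{t+2s}$. It violates at most $|Z|+5|\Phi_t|/s$ equations. By (1),
$$|\Phi_{t+2s}|\le A\Big(|Z|+\frac{5|\Phi_t|}{s}\Big)+\frac{|\Phi_t|}{s}\le A|Z|+\frac{|\Phi_t|}{2}.$$
Start from $|\Phi_0|\le3n$ and apply this $\lfloor\log 3n\rfloor+1$ times. The resulting size is an integer smaller than $2A|Z|+1$. ∎

**Lemma 4 (locality):** There is $B=O(\delta^{-2}\log^3n)$ with the following property. Give the meters of $\mathcal L$ any nonnegative weights of total $W$, and let $\rho>0$. For all but at most $BW/\rho$ lines $e\in E_X$, the ends of $e$ are protected by a set of these meters of weight at most $\rho$.

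*Proof:* Give faces and lines weight zero, and put $q=2t_0+3$. For $i\ge0$, the $i$th *slab* is the subgraph of $\Gamma$ induced by the heights in $[iq,(i+2)q)$. Each node is in at most two slabs. For each line, some slab contains all nodes whose height is within $t_0+1$ of the height of that line.

A planar graph of radius $r$ has treewidth at most $3r+1$ [20]. Contracting all lower heights to one node shows that each slab has a tree decomposition with bags of size at most $6q+2$.

In a slab of weight $W_i$, we can delete at most $W_i/\rho$ bags so that every remaining component has weight at most $\rho$. To do so, root the decomposition and repeatedly choose a deepest bag whose subtree still holds weight greater than $\rho$. Delete that bag and set the subtree aside.

Let $Z$ consist of the equations deleted in any slab, together with all equations that involve a deleted line. Then $|Z|\le10(6q+2)W/\rho$. By Lemma 3, at most $BW/\rho$ lines are $t_0$-free, where $B=20A(6q+2)$.

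Let $e$ be any other line. Take a slab containing all heights within $t_0+1$ of that of $e$. Let $K$ be the component of $e$ in this slab after $Z$ is removed. Its weight is at most $\rho$. Let $Q$ be the set of meters in $K$, and suppose that $H_Qc=0$.

Define $x$ to be the angle differences of $c$ on the lines of $K$, and zero elsewhere. Consider an equation outside $Z$ whose height is within $t_0$ of that of $e$. If it is in $K$, then all its lines are in $K$, and it holds because $c$ satisfies every face equation and every equation of $Q$. If it is not in $K$, then none of its lines is in $K$, and it holds trivially. Since $e$ is not $t_0$-free, $x_e=0$. So $Q$ protects the ends of $e$. ∎

### C. Graphical equivalence with a Steiner tree

Let $\pi(e)$ be the least number of meters of $M^+$ that protect the ends of $e$, or $\infty$ if no set does.

**Theorem 1:** Let $G$ be planar with generic susceptances, and let $M^+$ be a $\delta$-perturbation of $M$. With probability at least $1-1/n$, the minimum $\pi$-weight of a Steiner tree for $T$ lies between $\mathrm{opt}(M^+)$ and $O(\delta^{-2}\log^4n)\,\mathrm{opt}(M)$.

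*Proof:* The union of the protecting sets for the lines of a Steiner tree protects $T$. This gives the lower bound.

For the upper bound, assume (1) and apply Lemma 4 with unit weights. At most $4Bk/\rho$ lines of $E_X$ have $\pi(e)>\rho$. Also $\pi(e)\le k-1$ on $E_X$. Summing over integers $\rho$ gives
$$\sum_{e\in E_X}\pi(e)\le3k+4Bk(1+\ln k).$$
The connected graph $G[X]$ contains $T$, and $k\le2\,\mathrm{opt}(M)$. ∎

**Remark 1:** Without the perturbation the ratio can be linear. Take a cycle with one flow meter, injection meters at all buses, and $T=V$. The optimum is $n-1$, while every spanning tree has $\pi$-weight $\Omega(n^2)$.

## IV. Graphical Methods for Near-Optimal Protection

Theorem 1 loses a polylogarithmic factor, and we do not know the prices $\pi(e)$. We remove the loss by paying these prices only on a small random set of lines. We obtain the prices by running the same procedure at increasing scales.

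### A. Reduction to small treewidth

**Lemma 5:** Let $G$ be connected and planar, with integer line lengths $1\le\ell(e)\le n$ and shortest-path distance $d$. Let $0<\eta<1$ and $\omega=\Theta(\eta^{-1}\log^{10}n)$, with a suitable constant. In expected time $n^{O(\omega)}$ one can sample a set $F$ of *cut lines* and a bus $z_e$ for each $e\in F$, such that the following hold.

(a) Let $G'$ be obtained from $G-F$ by adding the edges $uz_e$ and $vz_e$ for every $e=uv\in F$, omitting loops. The procedure returns a tree decomposition of $G'$ of width at most $\omega$.

(b) Put $\chi(e)=2\ell(e)+d(u,z_e)+d(v,z_e)$ for $e=uv\in F$, and $\chi(e)=0$ otherwise. Then $\mathbb E\,\chi(e)\le\eta\,\ell(e)$ for every line $e$.

*Proof:* See the Appendix. ∎

**Lemma 6:** Consider a generic network with pseudo lines, positive integer prices on its meters, and a given tree decomposition of width $\omega$. A cheapest set of meters protecting given buses can be found in time $\omega^{O(\omega)}$ times a polynomial in the input size.

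*Proof:* By Lemma 1, it suffices to find a cheapest mapped tree that contains the given buses and whose meters are inside its vertex set. Add one of these buses to every bag, and use dynamic programming over a decomposition in which each line is introduced once.

For each bus of a bag, record whether it is in the tree, whether its injection meter is selected, and whether that meter is already mapped. Only buses in the tree may select their meter. Also record how the partial forest partitions the tree buses of the bag.

When a real line is introduced, a selected injection meter at one end requires the other end to be in the tree. Any line may join two components of the forest, using its own flow meter or an unmapped selected meter that measures it. At a join, no injection meter may be mapped on both sides. No component may lose its last bus in the bag. There are $\omega^{O(\omega)}$ states, and these rules enforce exactly the conditions of Lemma 1(a). ∎

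### B. One scale

Suppose that for some lines $e$ we have *stored* a set $Q_e\subseteq M^+$ that protects the ends of $e$. For an integer $1\le\rho\le n$, put
$$\ell(e)=\min(\rho,|Q_e|),\tag{2}$$
with $\ell(e)=\rho$ if nothing is stored for $e$.

**Lemma 7:** Given the stored sets, $\rho$, a set $T'$ of buses, and parameters $\Lambda\ge1$ and $0<\varepsilon\le1/2$, there is a procedure that runs in expected time $\exp(O(\varepsilon^{-1}\Lambda\log^{11}n))$ and either fails or returns a subset of $M^+$ protecting $T'$.

Suppose that some $Q\subseteq M^+$ protects $T'$, and that the lines measured by $Q$ have total length at most $2\Lambda\rho$. Then with probability at least $1/2$ the procedure returns a set of size at most $|Q|+\varepsilon\rho/2$.

*Proof:* Apply Lemma 5 with $\eta=\varepsilon/(8\Lambda)$. Regard $G'$ as a network whose added edges are pseudo lines. Give it the following meters, each *realized* by a subset of $M^+$.

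1. A flow meter of $M^+$ on an uncut line has price 1 and realizes itself.
2. The meter on a pseudo line $uz$ is available if $d(u,z)<\rho$. Its price is $d(u,z)$. It is realized by the stored sets along a shortest path from $u$ to $z$. These sets exist because each line of the path has length less than $\rho$.
3. An injection meter of $M^+$ at $v$ gives an injection meter of $G'$, which measures only the uncut lines at $v$. It is available if every cut line at $v$ has length less than $\rho$. Its price is 1 plus the total length of those cut lines. It is realized by the original meter together with their stored sets.

Each realization has size at most the price. Any $c$ annihilated by a realization is annihilated by the corresponding meter of $G'$. We solve the problem on $G'$ by Lemma 6 and return the union of the realizations. This set protects $T'$.

Let $\chi_Q$ be the sum of $\chi(e)$ over the lines measured by $Q$. Its expectation is at most $\varepsilon\rho/4$. So $\chi_Q\le\varepsilon\rho/2<\rho$ with probability at least $1/2$.

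In that event, select in $G'$ the uncut flow meters of $Q$, the injection meters corresponding to those of $Q$, and the pseudo lines of every cut line measured by $Q$. All of these are available, and their total price is at most $|Q|+\chi_Q$. A vector $c$ annihilated by them has equal values at the ends of each cut line measured by $Q$. Hence $H_Qc=0$, and the selected meters protect $T'$. ∎

### C. The approximation scheme

Put $\Lambda=3+14B\log n$, where $B$ is the bound in Lemma 4. This number depends only on $n$ and $\delta$.

**Algorithm 1: Protection by increasing scales**

1. Start with no stored sets.
2. For $j=0,1,\dots,\lfloor\log n\rfloor$:
   - Put $\rho=2^j$, and let $\ell_j$ be the lengths (2).
   - Run Lemma 7 independently $\lceil4\log n\rceil$ times for $T$, and as many times for the two ends of each line.
   - After these runs, store for each line the smallest protecting set found so far.
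3. Return the smallest set found for $T$, or $M^+$ if none was found.

**Theorem 2:** Let $G$ be planar with generic susceptances, and let $0<\varepsilon,\delta\le1/2$. Let $M$ protect $T$, and let $M^+$ be a $\delta$-perturbation of $M$. Given $M^+$, and without being told $M$, Algorithm 1 returns a set $P\subseteq M^+$ that protects $T$. With probability at least $1-2/n$,
$$|P|\le(1+\varepsilon)\,\mathrm{opt}(M).$$
Its expected running time is $\exp(O(\varepsilon^{-1}\delta^{-2}\log^{15}n))$.

*Proof:* Validity and the running time follow from Lemma 7. With probability at least $1-2/n$, both (1) holds and every batch of runs attains the guarantee of Lemma 7. Assume this. Lemma 4 holds for all weights simultaneously, so we may apply it to weights produced by the algorithm.

Put $W_j=\sum_{e\in E_X}\ell_j(e)$. We prove by induction that
$$W_j\le(3+14Bj)k\le\Lambda k\qquad(0\le j\le\lfloor\log n\rfloor).\tag{3}$$
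Initially $W_0=|E_X|\le3k$.

Suppose that (3) holds at stage $j$, and put $\rho=2^j$. Give each meter $r$ of $\mathcal L$ the weight
$$w(r)=1+\frac1\Lambda\sum_{e\text{ measured by }r}\ell_j(e).$$
The total weight is at most $4k+3W_j/\Lambda\le7k$. Apply Lemma 4 with threshold $\rho/2$. For all but at most $14Bk/\rho$ lines of $E_X$, the ends are protected by a set $Q$ with $|Q|\le\rho/2$ whose measured lines have total length at most $\Lambda\rho/2$.

For each such line, Lemma 7 finds a set of size at most $\rho$. Hence $\ell_{j+1}(e)\le\ell_j(e)$ for these lines. Every other line satisfies $\ell_{j+1}(e)\le\ell_j(e)+\rho$. Therefore $W_{j+1}\le W_j+14Bk$, which proves (3).

Now take the stage with $\rho\le k<2\rho$. The optimal set $P^*$ measures only lines of $E_X$. By (3), their total length is at most $2\Lambda\rho$. Lemma 7 then returns a protection of $T$ of size at most
$$k-1+\varepsilon k/2\le(1+\varepsilon)(k-1).$$
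∎

### D. Comparison with the optimum of the given instance

Let $M_p$ be obtained from $M$ by adding a flow meter to each line that has none, independently with probability $p$. Adding meters can only lower the optimum, and it cannot lower it substantially very often.

**Theorem 3:** Let $G$ be planar with generic susceptances, let $M$ protect $T$, and let $0<\varepsilon\le1/2$. There is a set $I\subseteq[0,1]$ of Lebesgue measure at most $\varepsilon$, depending on $G$, $M$, $T$ and $\varepsilon$, with the following property. For every $p\in[0,1]\setminus I$, Algorithm 1 with suitable parameters, applied to $M_p$, returns a protection of size at most
$$(1+\varepsilon)\,\mathrm{opt}(M_p)$$
with probability at least $1-\varepsilon-2/n$. It needs neither $p$ nor $M$, and its expected running time is $\exp(\mathrm{poly}(\log n,1/\varepsilon))$.

*Proof:* Couple the placements by giving each line an independent uniform label in $[0,1]$, and letting $M_p$ add the lines with label at most $p$. The function $\phi(p)=\mathbb E\ln\mathrm{opt}(M_p)$ is nonincreasing and takes values in $[0,\ln n]$. With $\delta=\varepsilon^3/(8\ln n)$,
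$$\int_\delta^1\big(\phi(p-\delta)-\phi(p)\big)\,dp\le\delta\ln n.$$
Let $I$ consist of $[0,\delta)$ and the points where the integrand exceeds $\varepsilon^2/4$. Its measure is at most $\delta+\varepsilon/2\le\varepsilon$.

Fix $p\notin I$. The random variable $\ln(\mathrm{opt}(M_{p-\delta})/\mathrm{opt}(M_p))$ is nonnegative. By Markov's inequality, it is at most $\varepsilon/4$ with probability at least $1-\varepsilon$.

Conditionally on $M_{p-\delta}$, the placement $M_p$ is a $\delta$-perturbation of it. Apply Theorem 2 with accuracy $\varepsilon/4$, and use $(1+\varepsilon/4)e^{\varepsilon/4}\le1+\varepsilon$. ∎

## V. Hardness Without Random Flow Meters

We now show that Theorem 3 cannot hold at every density, because the case $p=0$ is hard.

**Theorem 4:** Consider the protection of one bus in a planar network with maximum degree four and generic susceptances, where the whole network is observable from the available meters. It is NP-hard to approximate the optimum within any constant factor.

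For any fixed $\beta>0$, a quasi-polynomial $2^{\log^{1-\beta}n}$-approximation would give quasi-polynomial algorithms for all of NP. These algorithms are randomized if the approximation is.

The proof uses *priced networks*. A priced network $N$ is planar and has maximum degree four. It has two nonadjacent buses $R$ and $v^*$ of degree one on its outer face. Some flow-metered lines are *priced*, and all other meters are free. There is no injection meter at $R$, at $v^*$, or at an end of a priced line. Let $\kappa(N)$ be the least number of priced meters that protect $\{R,v^*\}$ together with the free meters.

### A. A constant gap

**Lemma 8:** For some constant $\gamma>0$, given a fully observable priced network $N$ and a positive integer $K$, it is NP-hard to distinguish $\kappa(N)\le K$ from $\kappa(N)\ge(1+\gamma)K$.

*Proof:* Vertex cover in cubic graphs is NP-hard with a constant multiplicative gap [21]. Subdivide each edge twice, obtaining a graph $G_1$. This increases the cover number by the original number of edges, which is at most three times the original cover number. So for some $\gamma>0$, it is NP-hard to distinguish $\mathrm{vc}(G_1)\le t$ from $\mathrm{vc}(G_1)\ge(1+2\gamma)t$.

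*Construction.* Draw the vertices of $G_1$ as small disjoint discs, with the original vertices in a row. Route the $j$th subdivided edge vertically up to height $j$, then horizontally, then vertically down. Every crossing is then between a horizontal and a vertical edge of $G_1$.

Let $m$ be the number of vertical edges. Replace each vertical edge by one curve, and each horizontal edge by $m+1$ parallel curves. Call these curves *strands*, and let $s$ be their number. Add the following objects, in general position and with polynomially many crossings.

- The *trunk* is a tree of maximum degree three. It has the leaf $R$ on the outer face and enters each disc once.
- In each disc, the incident strands run side by side and end at distinct points of the trunk. Before they end, they cross $\lambda$ parallel *wires*. Each wire is joined at one end to the trunk by a priced line. Inside the disc, the trunk runs along one side of the strands and then caps their ends, so there are no other crossings there.
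- The *probe* is a simple curve that starts on the trunk, avoids the discs, crosses every strand, and ends at $v^*$ on the outer face.

Order these objects from lowest to highest: trunk and wires, horizontal strands, vertical strands, probe. Any two that cross have different ranks.

At each crossing, place a bus with an injection meter. Leave unmetered the two incident lines of the upper curve. Give every other line a flow meter. Subdivide so that each crossing bus has its own four neighbors, none of which is a crossing bus. This gives a priced network.

A *piece* of a strand or of the probe is a maximal portion connected by flow-metered lines. Let $c$ be annihilated by the free meters, with $c_R=0$. Then $c$ is zero on the trunk and constant on each wire and each piece. A crossing imposes
$$b\,(c'-c_0)+b'\,(c''-c_0)=0,\tag{4}$$
where $c_0$ is the value on the lower object, and $c'$ and $c''$ are the values on the two upper pieces.

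*Upper bound.* Buy the priced lines in all discs of a vertex cover. Follow each horizontal strand from an end in a covered disc. By (4), $c$ vanishes on it until it reaches the wires of its other disc. The same then holds for each vertical strand. So $c$ vanishes on the probe, and $\kappa(N)\le\lambda\,\mathrm{vc}(G_1)$. The same argument shows that buying all priced lines protects the whole network.

*Lower bound.* Let $P$ contain the free meters and protect $\{R,v^*\}$. Let $Y$ be the maximal protected set containing $R$. It is observable by Lemma 1(b), and each wire or piece is either contained in $Y$ or disjoint from it.

Call a crossing *active* if its meter is inside $Y$. Call a wire or piece *loose* if the flow meters of $P$ do not join it to the trunk. The indicator vectors of the loose parts are independent, vanish at $R$, and are annihilated by all flow meters of $P$. Observability of $Y$ therefore gives:

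$(\ast)$ Any $h$ loose parts in $Y$ are together measured by at least $h$ active crossings.

The *surplus* of a strand or of the probe is the number of active crossings at which it is the upper curve, minus the number of its loose pieces in $Y$. Its pieces in $Y$, joined through these crossings, form *runs*. A strand has two pieces attached to the trunk, so its surplus is $2$ minus its number of runs, and is at most $1$. The surplus of the probe is $1$ minus its number of runs, and is at most $0$.

Apply $(\ast)$ to the loose pieces of the probe in $Y$. It shows that the probe has one run. Since $v^*\in Y$, all crossings of the probe are active. Hence every strand has a point in $Y$ between its two discs.

Next apply $(\ast)$ to all loose parts in $Y$. The total surplus is at most $s$, so at most $s$ unbought wires lie in $Y$. Let $C$ be the set of vertices of $G_1$ whose discs have at most $s$ unbought wires. A disc outside $C$ has a wire outside $Y$, so every strand in that disc has an inactive crossing there.

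If $C$ misses an edge, each strand of that edge therefore has at least three runs and surplus at most $-1$. There are two cases.

- If the edge is vertical, take the loose pieces in $Y$ of its strand and of the probe. The total surplus of these curves is negative.
- If the edge is horizontal, take the loose pieces in $Y$ of its $m+1$ strands, of all vertical strands, and of the probe. The total surplus is at most $-(m+1)+m<0$.

In both cases, every crossing that measures a chosen piece has one of the chosen curves as its upper curve. This contradicts $(\ast)$. So $C$ is a vertex cover, and $\kappa(N)\ge(\lambda-s)\,\mathrm{vc}(G_1)$.

Take $\lambda$ to be a large enough constant multiple of $s$, and put $K=\lambda t$. ∎

### B. Amplification

*Proof of Theorem 4:* Put $N_1=N$. Obtain $N_{j+1}$ from $N$ by replacing each priced line with a copy of $N_j$, identifying the two distinguished buses of the copy with the ends of the line. This preserves planarity, the degree bound and full observability.

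No injection meter sits at an identified bus. The meters selected in a copy therefore either force equal values at its two ends or allow every pair of values. The first case costs at least $\kappa(N_j)$, and this cost is attainable. Hence $\kappa(N_j)=\kappa(N)^j$.

Let $W$ be the number of meters in $N_j$. Replace each priced line by a path of $W$ flow-metered lines, and give every meter unit cost. A path imposes a constraint on its ends only if all its meters are selected. So the optimum lies between $W\kappa(N_j)$ and $W(\kappa(N_j)+1)$.

The instance has $n=|N|^{O(j)}$ buses, and the gap of Lemma 8 becomes at least $(1+\gamma)^j/2$. A constant $j$ proves the first statement. For the second, take $j=\lceil\log^a|N|\rceil$ with $a$ large in terms of $\beta$. Then $n$ is quasi-polynomial in $|N|$, and the gap exceeds $2^{\log^{1-\beta}n}$. ∎

## VI. Discussions of Application Environments

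### A. Nearly planar networks

Suppose that we are given $g$ lines whose deletion leaves a planar graph $G_0$. We may assume that $G_0$ is connected. Theorems 2 and 3 then hold with $g$ as an additional argument of the polynomial in the exponent. The proofs need three changes.

1. Form $\mathcal L$ on the lines of $G_0[X]$, using faces and heights separately in each component. Omit the at most $3g$ meters of $P^*$ that measure a deleted line. The base equations now have nullity at most $3g$.
2. Use $\nu=\operatorname{viol}(x)+3g$ in Lemma 2. The bound in Lemma 3 becomes $2A(|Z|+3g)$, and that in Lemma 4 becomes $BW/\rho+6Ag$. For the stages with $\rho\le k$, which are the only ones needed, the induction (3) holds with $14B+6Ag$ in place of $14B$. Change $\Lambda$ accordingly.
3. Apply Lemma 5 to $G_0$, and give lengths only to its lines. Keep the $g$ other lines uncut, and add their ends to every bag.

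For example, the IEEE 57-bus network becomes planar after two lines are deleted [6].

### B. Incremental metering

Suppose that the missing flow meters of a planar network are installed at independent uniform times during a project. By Theorem 3, at a uniformly random time Algorithm 1 is within $1+\varepsilon$ of the current optimum with probability at least $1-2\varepsilon-2/n$. This holds even if the initial placement is one of the hard instances of Theorem 4.

### C. Limitations

The results concern exact, noise-free protection in the DC model. They do not cover special reactances, for which the tree criterion can fail. Theorem 3 does not identify the exceptional densities. We also give no guarantee for the pruning heuristic of [1] itself.

## VII. Conclusions

For generic reactances and unit meter costs, optimal protection in planar networks is very hard to approximate in the worst case. Under random flow metering, it has a quasi-polynomial approximation scheme at all but a small fraction of the densities. The reason is that random flow meters give most lines of an observable set small protecting sets of their own, which restores the Steiner tree structure proposed in [1]. It remains open whether polynomial time suffices, and whether a scheme exists at every fixed positive density.

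## Appendix: Proof of Lemma 5

The construction follows [15]. We use two published facts.

**Clustering** [22, Lemmas 2.1 and 2.2]. Consider a graph with at most $n$ vertices and positive integer lengths, and a scale $s>1$. One can efficiently sample a partition into connected clusters with two properties. With probability at least $1-n^{-3}$, every cluster induces a subgraph of diameter $O(s\log n)$. A ball of radius $r$ meets more than $h$ clusters with probability at most $(1-e^{-2r/s})^h$. In particular, the ends of a line $e$ are separated with probability at most $2\ell(e)/s$.

**Treewidth** ([23]; see also [15, Lemma 2.1]). If every vertex of a planar graph is within $r\ge1$ hops of one of $q$ vertices, then its treewidth is $O(r\sqrt q)$.

We describe a recursive call on a connected set $U$, starting from $U=V$. Each call designates some buses as *centers*. If $|U|=1$, its bus is a center and the call ends. Otherwise the call has three steps. Let $L=\lceil2\log n\rceil$, and let $\xi$ be an integer fixed below.

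*Step 1: A hierarchy.* The only cluster of level $L$ is $U$. For $i=L-1,\dots,1$, partition each cluster of level $i+1$ into *children* by clustering its induced subgraph at scale $2^i$. The clusters of level zero are singletons. Equal sets at different levels count as different clusters.

With probability at least $1/2$, the following both hold.

- Every cluster of level $i$ has diameter $O(2^i\log n)$.
- Contracting the children of any cluster gives a graph of hop diameter at most $\sigma=O(\log^2n)$.

For the second property, a shortest path in a cluster of level $i+1\ge2$ is covered by $O(\log n)$ balls of radius $2^i$. With high probability, each such ball meets $O(\log n)$ children. At level one, the property follows from the diameter bound and $\ell\ge1$.

Resample until both properties hold. This at most doubles the probability of any event. So for $i\ge1$, the ends of $e$ lie in different clusters of level $i$ with probability at most $\min(1,8\ell(e)/2^i)$.

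*Step 2: Many separators.* To *open* a cluster of positive level is to replace it by its children. Starting from $\{U\}$, open all clusters with more than $|U|/2$ buses. There are at most $L$ of them.

Then repeat the following $\xi$ times. Find a smallest subfamily of the current partition whose removal from $G[U]$ leaves components of size at most $|U|/2$. Record this subfamily, and open all its members of positive level. Each cluster of positive level belongs to at most one recorded family.

We bound the sizes of these families. Suppose that $q$ clusters have been opened. Fix a bus in each of them, and call the current parts containing these buses *anchors*. In the graph obtained by contracting the current parts, every part is within $\sigma L$ hops of an anchor.

To see this, start at a part and follow a shortest path among the children of its parent, toward the fixed bus of that parent. Within $\sigma$ hops, we either reach an anchor or enter an opened child. In the second case we are at a current part of lower level, and we repeat.

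The contracted graph therefore has treewidth $O(\sigma L\sqrt q)$. One bag of a tree decomposition is a balanced separator for any vertex weights. So the next family has at most $C\sigma L\sqrt q$ members, for a constant $C\ge1$.

Put $\tau=2C^2\sigma^2L^2\xi$. If all earlier families have size at most $\tau$, then $q\le L+\xi\tau\le2\xi\tau$, and the next one also has size at most $\tau$. Thus each family can be found by enumeration in time $n^{O(\tau)}$.

*Step 3: Cutting and recursion.* Choose one of the $\xi$ families uniformly at random. Designate one bus in each member as a center. If a line $e$ of $G[U]$ has exactly one end in a member of positive level, put $e$ in $F$ and let $z_e$ be the center of that member. If two members qualify, choose either one.

Recurse on the members of positive level, and on the components left after all members are removed. Each of these sets has at most $|U|/2$ buses, so the depth is at most $\log n+1$.

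*Proof of (a).* The bag of a call consists of its centers and those of its ancestors. It has at most $\tau(\log n+1)$ buses. The calls containing a bus form a chain, and the bus is a center in the last of them. The bags containing that bus form the subtree rooted at the first call where it is a center.

If $e=uv$ is cut, then $z_e$ is a center of a call that contains $u$ and $v$. So $z_e$ shares a bag with each of them. If $uv$ is uncut, consider the last call containing both ends. One end must be a level-zero member of the chosen family, and hence a center. It then shares a bag with the other end. This gives a tree decomposition of $G'$.

*Proof of (b).* Consider a call containing both ends of $e$. At each positive level, at most two clusters contain exactly one end of $e$. Given the hierarchy, each is chosen with probability at most $1/\xi$. If a cluster of level $i$ cuts $e$, then $\chi(e)\le3\ell(e)+O(2^i\log n)$. The expected contribution of this call is therefore at most
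$$\sum_{i=1}^{L}\frac2\xi\,\min\!\Big(1,\frac{8\ell(e)}{2^i}\Big)\big(3\ell(e)+O(2^i\log n)\big)=O\Big(\frac{\log^2n}{\xi}\Big)\ell(e).$$
At most $\log n+1$ calls contain $e$. Taking $\xi=\Theta(\eta^{-1}\log^3n)$ proves (b), and the width is then $O(\eta^{-1}\log^{10}n)$. ∎

## References

[1] S. Bi and Y. J. Zhang, "Graphical methods for defense against false-data injection attacks on power system state estimation," arXiv:1304.4151.

[2] Y. Liu, P. Ning and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM CCS*, 2009.

[3] R. B. Bobba *et al.*, "Detecting false data injection attacks on DC state estimation," *First Workshop on Secure Control Systems*, 2010.

[4] G. R. Krumpholz, K. A. Clements and P. W. Davis, "Power system observability: A practical algorithm using network topology," *IEEE Trans. Power App. Syst.*, 1980.

[5] K. C. Sou, "Protection placement for state estimation measurement data integrity," arXiv:1811.05156.

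[6] K. C. Sou, "A branch-decomposition approach to power network design," arXiv:1511.08927.

[7] G. Borradaile, P. Klein and C. Mathieu, "An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs," *ACM Trans. Algorithms*, 2009.

[8] A. Aazami and M. D. Stilp, "Approximation algorithms and hardness for domination with propagation," arXiv:0710.2139.

[9] Y. Yang, J. Wang and A. E. Motter, "Network observability transitions," *Phys. Rev. Lett.*, 2012.

[10] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[11] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, 1998.

[12] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich and M. Rolvien, "The rank of sparse random matrices," *SODA*, 2020.

[13] A. Gómez Expósito and A. Abur, "Generalized observability analysis and measurement classification," *IEEE Trans. Power Syst.*, 1998.

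[14] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, 1994.

[15] V. Cohen-Addad, H. Le, M. Pilipczuk and M. Pilipczuk, "Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1," *FOCS*, 2023, arXiv:2304.07268.

[16] H. Le, "Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$," arXiv:2611.31072.

[17] D. Karger, R. Motwani and G. D. S. Ramkumar, "On approximating the longest path in a graph," *Algorithmica*, 1997.

[18] A. Frank, T. Király and M. Kriesell, "On decomposing a hypergraph into $k$ connected sub-hypergraphs," *Discrete Appl. Math.*, 2003.

[19] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, 1942.

[20] N. Robertson and P. D. Seymour, "Graph minors. III. Planar tree-width," *J. Combin. Theory Ser. B*, 1984.

[21] M. Chlebík and J. Chlebíková, "Complexity of approximating bounded variants of optimization problems," *Theoret. Comput. Sci.*, 2006.

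[22] G. L. Miller, R. Peng, A. Vladu and S. C. Xu, "Improved parallel algorithms for spanners and hopsets," *SPAA*, 2015, arXiv:1309.3545.

[23] E. D. Demaine, F. V. Fomin, M. Hajiaghayi and D. M. Thilikos, "Fixed-parameter algorithms for $(k,r)$-center in planar graphs and map graphs," *ACM Trans. Algorithms*, 2005.
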